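\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bsel}{\beta_{\rm sel}}
\newcommand{\ssamp}{\sigma_{\rm samp}}

\begin{document}

\title{Convergence of Personalized Federated Learning\\ by a Single Potential Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In personalized federated learning (FL), devices train a shared backbone while each keeps a private head. Guo, Liu, and Lorenzo recently stated a nonconvex convergence bound for such a system with top-$\alpha$ device scheduling. Their argument tracks the distance from each head to its moving optimum. We give a short proof that needs no tracking. It applies the descent inequality to one convex combination of the outer objective and the training loss, and the personalization error cancels within each round. The bound is false as literally stated, so we prove a corrected form with explicit constants for the whole stated range of stepsizes. When the heads learn sufficiently faster than the backbone, we obtain the stated inequality itself, under two conditions that the original argument also uses, with a constant that depends on the scheduling ratio. Counterexamples show that none of the corrections can be omitted.
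\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning lets many devices train a model without pooling their data. When the data differ across devices, it is common to share only a backbone and to leave a small head on each device~\cite{fedper}. Guo, Liu, and Lorenzo~\cite{gll} use this design in a network served by unmanned aerial vehicles (UAVs). To save energy, they aggregate only the fraction $\alpha$ of devices with the largest backbone gradients. Their main theorem, titled ``Nonconvex Rate with Explicit Bias,'' bounds the average squared gradient by an optimization term, a variance term, and a squared bias.

The difficulty is that the heads are not optimal for the current backbone. In~\cite{gll}, this is handled by a recursion for the distance between each head and its optimum. The recursion is passed to a steady regime, converted into a gradient error, and inserted into a descent inequality. This route is hard to complete. The recursion depends on the backbone step, which itself contains the error being estimated. It controls a first moment, whereas the descent inequality needs a second moment. It also needs a gradient step to contract distances, which the assumed Polyak--\L{}ojasiewicz (PL) condition does not imply.

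We avoid the recursion by using the fact that heads and backbone minimize the same loss. The contributions are the following.

\begin{itemize}
\item We prove the convergence bound by adding two descent inequalities for one potential function and telescoping. The proof uses no tracking recursion, no Lipschitz bound on the optimal heads, and no steady-state estimate. It applies to every scheduling rule and every initialization.

\item We recover the inequality of~\cite{gll}, with its stepsize range and its leading constant, subject to four corrections listed in Section~\ref{sec:analysis}. When the heads are fast, our bound also dispenses with the trajectory-dependent part of the personalization bias.

\item We give a counterexample for each correction. In particular, the uncorrected statement is false, and we do not claim to prove it.
\end{itemize}

Section~II discusses earlier work, and Section~III gives the model. Section~IV states the problem and the result. Section~V contains the counterexamples, and Section~VI concludes. The complete proof is in the Appendix and does not depend on Section~V.

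\section{Related Works}

\subsection{Partial Model Personalization}
Arivazhagan et al.~\cite{fedper} propose the split into shared and personal layers. Pillutla et al.~\cite{pillutla} analyze simultaneous and alternating updates under random device sampling, and measure stationarity of the joint training loss. They use virtual heads to decouple dependent random variables, and our auxiliary heads serve the same purpose. Mishchenko et al.~\cite{mishchenko} minimize over the heads in an inner loop. In~\cite{gll}, the heads take only one step per round, and the selection is biased.

\subsection{Biased Gradients and Device Selection}
Ajalloeian and Stich~\cite{ajalloeian} analyze stochastic gradient descent when a bound on the bias is given. Our backbone step follows this standard calculation, although here the personalization bias still has to be controlled. Cho et al.~\cite{cho} study biased client selection. Chen et al.~\cite{chen} show that clipping turns asymmetric noise into bias, and Example~\ref{ex:noise} applies the same idea to ranking.

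\subsection{Potential Functions under the PL Condition}
The closest technique is that of Yang et al.~\cite{yang20,yang22}, who add a multiple of the inner optimality gap to the outer objective in minimax problems. Our potential is the analogue of theirs for joint minimization. The corresponding theorem in~\cite{yang22} assumes alternating updates, independent unbiased samples, and an outer stepsize reduced by the squared condition number, so it does not apply here. We evaluate the potential along the noise-free auxiliary sequence of Kleinberg et al.~\cite{kleinberg}. The one fact we need about PL functions is quadratic growth, for which see Karimi et al.~\cite{karimi}.

\section{Personalized Federated Learning with Device Scheduling}

\subsection{System Model}
Device $k\in\{1,\dots,K\}$ has a dataset $D_k$ and a loss $F_k(\theta,\phi_k)$, where $\theta$ is the backbone and $\phi_k$ is the head. The outer objective is
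\[
F(\theta)=\frac1K\sum_{k=1}^K F_k\big(\theta,\phi_k^\star(\theta)\big),\qquad
\phi_k^\star(\theta)=\arg\min_{\phi_k}F_k(\theta,\phi_k),
\]
with $F^\star=\inf F>-\infty$. Put $g_k^\star(\theta)=(\nabla_\theta F_k)(\theta,\phi_k^\star(\theta))$.

In round $t$, a set $S_t$ of $m=\lceil\alpha K\rceil$ devices is scheduled. The two levels of UAV aggregation in~\cite{gll} amount to one average, with weights $p_k(t)=|D_k|/\sum_{j\in S_t}|D_j|$ for $k\in S_t$ and $p_k(t)=0$ otherwise. From a deterministic starting point, the updates are
\begin{equation}\label{eq:update}
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta\sum_k p_k(t)\big[\nabla_\theta F_k(\theta_t,\phi_k(t))+\zeta_k(t)\big],\\
\phi_k(t+1)&=\phi_k(t)-\gamma\big[\nabla_{\phi}F_k(\theta_t,\phi_k(t))+\upsilon_k(t)\big],\qquad k=1,\dots,K,
\end{aligned}
\end{equation}
where $\zeta_k(t)$ and $\upsilon_k(t)$ are noises. The top-$\alpha$ rule picks the $m$ devices whose noisy backbone gradients have the largest norms. Our proof allows any rule.

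Let $\E_t$ denote expectation given the history $\mathcal I_t$ before round $t$, and write
\[
\bar g_t=\sum_k p_k(t)\,g_k^\star(\theta_t),\qquad \bar\zeta_t=\sum_k p_k(t)\,\zeta_k(t).
\]
Fix $\rho\ge1$ such that $\E_t\,p_k(t)\le\rho/K$ for all $k$ and $t$. For datasets of equal size, $\rho=1/\alpha$ works for every rule, and $\rho=1$ works for uniform sampling. In general, multiply these values by $\max_k|D_k|/\min_k|D_k|$.

\subsection{Loss and Noise Model}
We use the four assumptions of~\cite{gll}. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $F_k$ is $L_\theta$-smooth in $\theta$ and $L_\phi$-smooth in $\phi_k$, and $\nabla_\theta F_k$ is $L_{\theta\phi}$-Lipschitz in $\phi_k$. The function $F$ is also $L_\theta$-smooth.
\end{assumption}

\begin{assumption}[Inner PL Condition]\label{as:pl}
For some $\mu_\phi>0$ and all $k,\theta,\phi_k$,
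\[
\|\nabla_\phi F_k(\theta,\phi_k)\|^2\ge2\mu_\phi\big[F_k(\theta,\phi_k)-F_k(\theta,\phi_k^\star(\theta))\big].
\]
The minimizer $\phi_k^\star(\theta)$ is unique and $C_\star$-Lipschitz in $\theta$, where $C_\star\le c:=L_{\theta\phi}/\mu_\phi$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
Given $\mathcal I_t$, the noises have mean zero, $\E_t\|\zeta_k(t)\|^2\le\sigma_\theta^2$, and $\E_t\|\upsilon_k(t)\|^2\le\sigma_\phi^2$.
\end{assumption}

\begin{assumption}[Selection]\label{as:sel}
For all $t$, $\|\E_t\bar g_t-\nabla F(\theta_t)\|\le\bsel$ and $\E_t\|\bar g_t-\E_t\bar g_t\|^2\le\ssamp^2/m$.
\end{assumption}

\section{Problem Formulation and Solution}

\subsection{Problem Formulation}
Throughout the paper, Assumptions~\ref{as:smooth}--\ref{as:sel} hold and
\begin{equation}\label{eq:steps}
0<\eta\le\frac1{2L_\theta},\qquad 0<\gamma\le\frac1{L_\phi}.
\end{equation}
The main theorem of~\cite{gll} asserts that, for absolute constants $w_1$ and $w_2$,
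\begin{equation}\label{eq:claim}
R_T:=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta_t)\|^2
\le\frac{2(F(\theta_0)-F^\star)}{\eta T}+w_1L_\theta\eta V_\theta+w_2(\bsel+\bar E)^2,
\end{equation}
where
\[
V_\theta=\frac{\sigma_\theta^2}{m}+\ssamp^2+\bsel^2,\qquad
\bar E=c\Big(\frac{C_\star\eta}{\gamma}\,\bar G+\sigma_\phi\Big),\qquad
\bar G=\sup_t\E\|\bar g_t\|.
\]

\subsection{Solution Approach}
For a tuple of heads $\phi=(\phi_1,\dots,\phi_K)$, define the training loss, the gap, and the potential by
\begin{equation}\label{eq:potential}
\Phi(\theta,\phi)=\frac1K\sum_kF_k(\theta,\phi_k),\qquad h=\Phi-F\ge0,\qquad
W=F+\lambda h,\qquad \lambda=\frac{12\rho c^2\eta}{\gamma}.
\end{equation}
Let $h_0$ be the value of $h$ at the starting point.

If $\lambda\le1$, we say that the heads are \emph{fast}. Then $W=(1-\lambda)F+\lambda\Phi$ is a convex combination, so it is $L_\theta$-smooth in $\theta$ and the backbone can keep its full stepsize. Inexact heads cost the backbone a multiple of the squared head gradient. The head step gains a multiple of the same quantity, and $\lambda$ is chosen so that the two cancel. If $\lambda>1$, no descent argument is needed, because the bias term, suitably corrected, already dominates $R_T$.

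\subsection{Convergence Analysis}\label{sec:analysis}

\paragraph{Convergence Guarantee}
Theorem~\ref{thm:general} bounds $R_T$ with no further hypotheses. Theorem~\ref{thm:main} deduces~\eqref{eq:claim} from it, subject to the following corrections.

\begin{enumerate}
\item \textbf{Aggregated noise.} We require, for some $w\in(0,1]$ and all $t$,
\begin{equation}\label{eq:N}\tag{N}
\E_t\bar\zeta_t=0,\qquad \E\|\bar\zeta_t\|^2\le\frac{\sigma_\theta^2}{wm}.
\end{equation}
Both properties are used in~\cite[Lemma~2]{gll}, and $w$ is absorbed into $w_1$ there too. They hold with $w=\min_k|D_k|/\max_k|D_k|$ if $S_t,\zeta_1(t),\dots,\zeta_K(t)$ are independent given $\mathcal I_t$. This is the case when devices sample independently and are ranked on separate mini-batches.

\item \textbf{Steady regime.} The argument in~\cite{gll} invokes a steady regime without defining it. We take it to mean
\begin{equation}\label{eq:S}\tag{S}
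c^2h_0\le\gamma T\bar E^2.
\end{equation}
This holds for all $T$ if the heads start at their optima, and for all large $T$ if $\bar E>0$.

\item \textbf{Scheduling ratio.} The constant $w_2$ depends on $\rho$, and on nothing else.

\item \textbf{Slow heads.} If $\lambda>1$, and only then, we replace $\bar E$ by
\[
\bar E_2=c\Big(\frac{c\,\eta}{\gamma}\,\bar G_2+\sigma_\phi\Big),\qquad \bar G_2=\sup_t\big(\E\|\bar g_t\|^2\big)^{1/2}.
\]
That is, $\bar G$ is read as a root mean square, and $C_\star$ takes the value $c$ guaranteed by Assumption~\ref{as:pl}.
\end{enumerate}

\paragraph{Key Factors in Convergence}
Without \eqref{eq:N} and \eqref{eq:S}, Theorem~\ref{thm:general} contains an $\mathcal O(1/T)$ term for the initial heads and the two quantities
\[
\beta_\zeta^2=\sup_t\E\|\E_t\bar\zeta_t\|^2,\qquad \sigma_\zeta^2=\sup_t\E\|\bar\zeta_t\|^2.
\]
It therefore also covers ranking by the same noisy gradients that are then aggregated, as in~\cite[Algorithm~1]{gll}. For equal datasets, Jensen's inequality gives $\beta_\zeta^2\le\sigma_\zeta^2\le\sigma_\theta^2/\alpha$. For fast heads, neither $\bar G$ nor $C_\star$ appears in the bound.

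\section{Counterexamples}
Each example satisfies Assumptions~\ref{as:smooth}--\ref{as:sel} and~\eqref{eq:steps} and uses the top-$\alpha$ rule. All devices have the same loss and dataset size, so $\bsel=\ssamp=0$. Initial values and noises are zero unless specified.

\begin{example}[Condition \eqref{eq:N} Is Needed]\label{ex:noise}
Let $K=2$, $\alpha=1/2$, and $F_k=(\theta^2+\phi_k^2)/2$. Let the $\zeta_k(t)$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $c=\bar E=0$, and the right side of~\eqref{eq:claim} is $2w_1\eta$.

The larger of the two noises has mean $2/3$, and the smaller has mean $-2/3$. The larger is selected whenever $|\theta_t|<1/2$. Hence $\E_t[\theta_t+\bar\zeta_t]\ge\frac23-\frac{11}3|\theta_t|$ in all cases. Since $\theta_{t+1}=\theta_t-\eta(\theta_t+\bar\zeta_t)$ stays in $[-2,2]$, averaging over $t$ gives $\frac{2}{\eta T}\ge\frac23-\frac{11}3\sqrt{R_T}$. Thus $\liminf_TR_T\ge4/121$, which contradicts~\eqref{eq:claim} for small $\eta$.

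The variance part of \eqref{eq:N} is needed too. If $\alpha=1$ and all $K$ devices share one such noise, then $R_2=\eta^2$, while the right side is $2w_1\eta/K$.
\end{example}

\begin{example}[Condition \eqref{eq:S} Is Needed]\label{ex:init}
Let $K=1$ and $F_1=\theta^2/2+(\phi-\theta)^2/2$, so that $F=\theta^2/2$ and $c=C_\star=1$. Take $\gamma=1$, $\eta\le1/4$, and $\phi(0)=1$. The update is $(\theta,\phi)\mapsto((1-2\eta)\theta+\eta\phi,\ \theta)$, so $\theta_1=\eta$ and $|\theta_t|\le\eta$ for all $t$. Then $R_2=\eta^2/2$, while the right side of~\eqref{eq:claim} is $w_2\eta^4$.
\end{example}

\begin{example}[$w_2$ Must Grow with $\rho$]\label{ex:rho}
Give the loss of Example~\ref{ex:init} to $K\ge12$ devices. Take $\alpha=1/K$, $\rho=K$, $\gamma=1$, and $\eta=1/(12T)$. Let $\upsilon_k(t)=1/K-B_k(t)$, where the $B_k(t)$ are independent Bernoulli variables of mean $1/K$.

For $t\ge1$, device $k$ reports $x_t-B_k(t-1)$, where $x_t=2\theta_t-\theta_{t-1}+1/K$. By induction $|\theta_t|\le\min\{1,t\eta\}$, so $\bar G\le1$ and $|x_t|\le1/3$ for $t\le T$. In these rounds, a device with $B_k(t-1)=1$ is selected whenever there is one. Therefore $\E[\theta_{t+1}-\theta_t]\ge\eta(1-e^{-1}-1/3)\ge\eta/4$. It follows that $\E\theta_t\ge(t-1)/(48T)$ and $\liminf_TR_T\ge1/6912$. The right side of~\eqref{eq:claim} is at most $w_2(\eta+K^{-1/2})^2$, which tends to $w_2/K$. Hence $w_2\ge\rho/6912$, even for fast heads.
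\end{example}

\begin{example}[Slow Heads Need $\bar G_2$]
Let $K=1$ and $F_1=1-\cos\theta+(\phi-\theta)^2/(3\pi)$, with $L_\theta=2$, $\eta=1/4$, and $c=C_\star=1$. In each round $t<T$, until a jump has occurred, let $\zeta(t)=\pm6\pi$ with probability $p/2$ each. The state rests at $(0,0)$ until it jumps to $(\mp3\pi/2,0)$, where $\nabla_\theta F_1=0$ and $|F'|=1$.

These two states would be fixed if $\gamma$ were zero. Given $T$, by continuity we can fix $\gamma>0$ so small that $|F'|^2\ge1/2$ for $T$ rounds after the jump. As $p\to0$, we get $R_T\ge p(T-1)/4-\mathcal O(p^2)$. Since $\bar G\le Tp$, the right side of~\eqref{eq:claim} is $18\pi^2w_1p+\mathcal O(p^2)$. This is a contradiction once $T-1>72\pi^2w_1$.
\end{example}

\begin{example}[Slow Heads Need $c$ in Place of $C_\star$]
Let $K=1$ and $\phi\in\mathbb C\cong\mathbb R^2$. Take an odd smooth diffeomorphism $\Psi$ of $\mathbb C$ that is a half-turn about each of $\pm1$ near that point and is the identity outside the discs of radius $1/2$ around them. One is obtained by rotating concentric circles through a varying angle. Then $H=|\Psi|^2/2$ is even and PL, its only minimizer is $0$, and $\nabla H(1)=-1$. Put $F_1=F(\theta)+H(e^{-i\theta}\phi)$, where $F$ is $1$-smooth and is chosen below. Since $H(z)-|z|^2/2$ has compact support, the assumptions hold with fixed constants and $C_\star=0$. Fix $\eta=1/(2L_\theta)$.

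For small $\gamma$, the difference $|z-\gamma\nabla H(z)|-|z|$ is positive at $z=1$ and negative at $z=2$. So some $z\in(1,2)$ satisfies $z-\gamma\nabla H(z)=e^{i\delta}z$ with $0<|\delta|=\mathcal O(\gamma)$. Set $g=\delta/\eta+z^2\sin(\delta)/\gamma$, and fix $\gamma$ so small that $g/\delta>8/\eta$. At $\phi=\pm e^{i\theta}z$, we have $\nabla_\theta F_1=F'(\theta)+z^2\sin(\delta)/\gamma$. Where $F'=-g$, a noiseless round therefore adds $\delta$ to $\theta$ and preserves the relation $\phi=\pm e^{i\theta}z$.

Let $F'=-g$ between $0$ and $2\delta T$, and let $F$ level off so that $F(0)-F^\star\le2g\delta T+g^2$. Until a jump has occurred, let $\upsilon(t)=\pm e^{i\theta_{t+1}}z/\gamma$ with probability $p/2$ each. The jump time is geometric, so with probability tending to one, $\theta_t$ lies between $0$ and $2\delta T$ for all $t<T$. Thus $\liminf_TR_T\ge g^2$. The right side of~\eqref{eq:claim} has upper limit at most $4g\delta/\eta+w_2c^2pz^2/\gamma^2$, which is less than $g^2$ for small $p$.
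\end{example}

\section{Conclusion}
We proved a corrected form of the main convergence theorem of~\cite{gll} from two descent inequalities for one potential, and showed that each correction is needed. For fast heads, the linear dependence of $w_2$ on $\rho$ is optimal by Example~\ref{ex:rho}. We have not determined whether the quadratic dependence for slow heads is optimal, and we have not treated the secondary result of~\cite{gll} for PL outer objectives.

\appendix[Convergence Analysis by a Single Potential]

\subsubsection*{Decomposition and Auxiliary Heads}
On tuples of heads, use the inner product $\langle\phi,\phi'\rangle=\frac1K\sum_k\langle\phi_k,\phi_k'\rangle$ and its norm. Then $h(\theta,\cdot)$ is $L_\phi$-smooth and $\mu_\phi$-PL, with minimum $0$ and gradient $(\nabla_\phi F_k)_k$. Write $\phi_t=(\phi_k(t))_k$, $\upsilon_t=(\upsilon_k(t))_k$, and $q_t=\nabla_\phi h(\theta_t,\phi_t)$. The auxiliary heads omit the latest noise:
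\[
\psi_0=\phi_0,\qquad \psi_{t+1}=\phi_t-\gamma q_t.
\]
Thus $\psi_{t+1}$ is determined by $\mathcal I_t$, and $\psi_t=\phi_t+\gamma\upsilon_{t-1}$, where $\upsilon_{-1}=0$.

Let $e_k(\theta,\phi)=\nabla_\theta F_k(\theta,\phi_k)-g_k^\star(\theta)$. The differentiable function $h(\cdot,\phi^\star(\theta))\ge0$ vanishes at $\theta$, so its gradient vanishes there. This gives $\nabla F=\frac1K\sum_kg_k^\star$, and hence $\nabla_\theta h=\frac1K\sum_ke_k$. The backbone update in~\eqref{eq:update} becomes
\[
\theta_{t+1}=\theta_t-\eta\big(\nabla F(\theta_t)+b_t+\bar e_t+n_t\big),
\]
where
\[
b_t=\E_t[\bar g_t+\bar\zeta_t]-\nabla F(\theta_t),\qquad
\bar e_t=\sum_kp_k(t)\,e_k(\theta_t,\phi_t),\qquad
n_t=\bar g_t+\bar\zeta_t-\E_t[\bar g_t+\bar\zeta_t].
\]
By Assumption~\ref{as:sel} and the triangle inequality in $L^2$,
\begin{equation}\label{eq:bn}
\E\|b_t\|^2\le(\bsel+\beta_\zeta)^2,\qquad
\E\|n_t\|^2\le2\big(\sigma_\zeta^2+\ssamp^2/m\big).
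\end{equation}

\subsubsection*{Bounding the Personalization Error}

\begin{lemma}[Head Step]\label{lem:head}
We have $h(\theta_t,\psi_{t+1})\le h(\theta_t,\phi_t)$ and
\begin{equation}\label{eq:head}
h(\theta_t,\psi_{t+1})\le h(\theta_t,\psi_t)-\frac\gamma4\|q_t\|^2+\frac{3\gamma}2\|\upsilon_{t-1}\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Expand $h(\theta_t,\cdot)$ around $\phi_t$ and use $\gamma L_\phi\le1$:
\begin{align*}
h(\theta_t,\psi_{t+1})&\le h(\theta_t,\phi_t)-\tfrac\gamma2\|q_t\|^2,\\
h(\theta_t,\psi_t)&\ge h(\theta_t,\phi_t)+\gamma\langle q_t,\upsilon_{t-1}\rangle-\tfrac\gamma2\|\upsilon_{t-1}\|^2.
\end{align*}
Subtract, and apply $-\langle q_t,\upsilon_{t-1}\rangle\le\frac14\|q_t\|^2+\|\upsilon_{t-1}\|^2$.
\end{proof}

We recall quadratic growth~\cite[Theorem~2]{karimi}: a smooth $\mu$-PL function $f$ with minimum $0$ and unique minimizer $x^\star$ satisfies $\|x-x^\star\|^2\le2f(x)/\mu$. Indeed, along the gradient flow from $x\ne x^\star$, we have $-\frac{d}{ds}\sqrt f=\|\nabla f\|^2/(2\sqrt f)\ge\sqrt{\mu/2}\,\|\nabla f\|$. So the flow has length at most $\sqrt{2f(x)/\mu}$, and its limit is stationary and hence equals $x^\star$.

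\begin{proposition}[Error from the Head Gradient]\label{prop:error}
With $a_t=\nabla_\theta h(\theta_t,\psi_{t+1})$,
\[
\|a_t\|^2\le c^2\|q_t\|^2,\qquad \E_t\|\bar e_t\|^2\le\rho c^2\|q_t\|^2.
\]
\end{proposition}

\begin{proof}
Let $\phi$ be $\psi_{t+1}$ or $\phi_t$. In both cases $h(\theta_t,\phi)\le h(\theta_t,\phi_t)\le\|q_t\|^2/(2\mu_\phi)$, by Lemma~\ref{lem:head} and the PL condition. Assumption~\ref{as:smooth} and quadratic growth give
\[
\frac1K\sum_k\|e_k(\theta_t,\phi)\|^2\le L_{\theta\phi}^2\|\phi-\phi^\star(\theta_t)\|^2
\le\frac{2L_{\theta\phi}^2}{\mu_\phi}\,h(\theta_t,\phi)\le c^2\|q_t\|^2.
\]
Both claims follow by convexity of $\|\cdot\|^2$. For the second, note that $e_k(\theta_t,\phi_t)$ is determined by $\mathcal I_t$ and that $\E_t\,p_k(t)\le\rho/K$.
\end{proof}

\subsubsection*{One-Step Descent}

\begin{lemma}[Backbone Step]\label{lem:backbone}
If $\lambda\le1$, then
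\begin{equation}\label{eq:backbone}
\E_tW(\theta_{t+1},\psi_{t+1})\le W(\theta_t,\psi_{t+1})-\frac\eta2\|\nabla F(\theta_t)\|^2
+3\rho c^2\eta\|q_t\|^2+\eta\|b_t\|^2+\frac32L_\theta\eta^2\,\E_t\|n_t\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $g=\nabla F(\theta_t)$ and $u=g+b_t+\bar e_t$, so that the step is $-\eta(u+n_t)$. The convex combination $W(\cdot,\psi_{t+1})$ is $L_\theta$-smooth. Its gradient at $\theta_t$ is $g+\lambda a_t$, which is determined by $\mathcal I_t$. Since $\E_tn_t=0$,
\[
\frac{\E_tW(\theta_{t+1},\psi_{t+1})-W(\theta_t,\psi_{t+1})}{\eta}
\le\E_t\Big[-\langle g,u\rangle-\lambda\langle a_t,u\rangle+\frac{L_\theta\eta}2\|u+n_t\|^2\Big].
\]
Young's inequality gives $-\lambda\langle a_t,u\rangle\le2\|a_t\|^2+\frac18\|u\|^2$ and $\|u+n_t\|^2\le\frac32\|u\|^2+3\|n_t\|^2$. As $L_\theta\eta\le\frac12$, the bracket is at most
\[
-\langle g,u\rangle+\tfrac12\|u\|^2+2\|a_t\|^2+\tfrac32L_\theta\eta\|n_t\|^2.
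\]
The first two terms equal $-\frac12\|g\|^2+\frac12\|b_t+\bar e_t\|^2$, which is at most $-\frac12\|g\|^2+\|b_t\|^2+\|\bar e_t\|^2$. Finally, $2\|a_t\|^2+\E_t\|\bar e_t\|^2\le3\rho c^2\|q_t\|^2$ by Proposition~\ref{prop:error}.
\end{proof}

\subsubsection*{Main Convergence Results}

\begin{theorem}[Nonconvex Rate for Any Scheduling Rule]\label{thm:general}
Let Assumptions~\ref{as:smooth}--\ref{as:sel} and~\eqref{eq:steps} hold, and let $T\ge1$. If $\lambda\le1$, then
\begin{equation}\label{eq:general}
R_T\le\frac{2(F(\theta_0)-F^\star)}{\eta T}+\frac{24\rho c^2h_0}{\gamma T}
+6L_\theta\eta\Big(\sigma_\zeta^2+\frac{\ssamp^2}{m}\Big)+2(\bsel+\beta_\zeta)^2+36\rho c^2\sigma_\phi^2.
\end{equation}
If $\lambda>1$, then $R_T\le(\bsel+12\rho\bar E_2)^2$.
\end{theorem}

\begin{proof}
Let $\lambda\le1$ and $W_t=W(\theta_t,\psi_t)$. Add $\lambda$ times~\eqref{eq:head} to~\eqref{eq:backbone}. Since $\lambda\gamma/4=3\rho c^2\eta$, the terms in $\|q_t\|^2$ cancel:
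\[
\E_tW_{t+1}\le W_t-\frac\eta2\|\nabla F(\theta_t)\|^2+\eta\|b_t\|^2+\frac32L_\theta\eta^2\,\E_t\|n_t\|^2+18\rho c^2\eta\|\upsilon_{t-1}\|^2.
\]
Take expectations, insert~\eqref{eq:bn} and $\E\|\upsilon_{t-1}\|^2\le\sigma_\phi^2$, and sum over $t<T$. We have $W_0=F(\theta_0)+\lambda h_0$ and $W_T\ge F^\star$, so dividing by $\eta T/2$ gives~\eqref{eq:general}.

Now let $\lambda>1$. Assumption~\ref{as:sel} gives $\|\nabla F(\theta_t)\|\le\bsel+\|\E_t\bar g_t\|$, and so $\E\|\nabla F(\theta_t)\|^2\le(\bsel+\bar G_2)^2$. Moreover, $\bar G_2\le\lambda\bar G_2\le12\rho\bar E_2$.
\end{proof}

\begin{theorem}[Corrected Bound of Guo, Liu, and Lorenzo]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:sel}, \eqref{eq:steps}, \eqref{eq:N}, and~\eqref{eq:S} hold. If $\lambda\le1$, then~\eqref{eq:claim} holds with $w_1=6/w$ and $w_2=60\rho$. If $\lambda>1$, it holds with $w_1=6/w$, $w_2=144\rho^2$, and $\bar E_2$ in place of $\bar E$.
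\end{theorem}

\begin{proof}
By~\eqref{eq:N}, $\beta_\zeta=0$ and $\sigma_\zeta^2+\ssamp^2/m\le V_\theta/w$. By~\eqref{eq:S} and $c\sigma_\phi\le\bar E$, the second, fourth, and fifth terms of~\eqref{eq:general} sum to at most $2\bsel^2+60\rho\bar E^2\le60\rho(\bsel+\bar E)^2$. The case $\lambda>1$ is immediate from Theorem~\ref{thm:general}.
\end{proof}

\end{document}
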